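# A CONVERSE TO LOCALIZED BOUNDS ON THE EXPECTATION OF THE EMPIRICAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips constructed a class for which the empirical minimizer converges at rate $1/n$ while the localized complexity bound stays constant. We determine when a polynomial gap of this kind can occur, and prove three results. First, for every bounded Bernstein class, the exponent of the localized bound is the minimum of the true exponent and an exponent that measures shattering on the sample. Second, for rates between $n^{-1/2}$ and the shattering rate, the localized bound is necessary as well as sufficient: the empirical minimizer converges at rate $n^{-a}$ if and only if the fixed point is $O(n^{-a})$. This holds for each distribution separately and covers the classical nonparametric rates. Third, in the same range, a regularly varying expected excess risk can be estimated, leading constant included, from training errors alone.

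**Mathematics Subject Classification.** 62G08, 68Q32, 60E15.

**Keywords and phrases.** Empirical minimization; localized complexity; lower bounds; combinatorial dimension.

## 1. Introduction

Rates of convergence for empirical minimization are usually proved by localization. One bounds the empirical process on the functions with small expectation and solves a fixed point equation [3,4,16,24]. This article concerns the converse. If the empirical minimizer converges at a certain rate, for a given class and a given distribution, must the fixed point have that rate too?

Let $F$ be a class of functions from a probability space $(\Omega,\mu)$ to $[-1,1]$, and let $X_1,X_2,\dots$ be independent with law $\mu$. Write $\mu f=\int f\,d\mu$ and $\mu_nf=\frac1n\sum_{i\le n}f(X_i)$. We assume that $0\in F$ and $\mu f\ge0$ on $F$, as is the case for an excess loss class. Let $\hat f_n$ minimize $\mu_nf$ over $F$, with ties broken in any way, and set

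$$R_n=\mathbb E\,\mu\hat f_n,\qquad T_n=-\mathbb E\,\mu_n\hat f_n .$$

For an excess loss class, $R_n$ is the expected excess risk, and $T_n\ge 0$ is the expected amount by which the minimizer beats the best predictor on the sample.

The structural bounds on $\mu\hat f_n$ are expressed through $\operatorname{star}(F,0)=\{cf: f\in F,\ 0\le c\le1\}$. Define

$$\xi_n(r)=\mathbb E\sup\{|\mu g-\mu_ng|: g\in\operatorname{star}(F,0),\ \mu g=r\},$$

and define $\bar\xi_n(r)$ in the same way with the ball $\mu g\le r$ in place of the shell $\mu g=r$. The corresponding fixed points are

$$r_n^*=\inf\{r>0:\xi_n(r)\le r/4\}\ \le\ \bar r_n=\inf\{r>0:\bar\xi_n(r)\le r/4\}.$$

Bartlett and Mendelson [4] showed that $r_n^*$ bounds $\mu\hat f_n$, and that for each $n$ there is a class on which this bound is far from the truth. Bartlett, Mendelson and Philips [5] found a single class with $r_n^*=1/4$ and $\mu\hat f_n=O(1/n)$, with high probability, for all large $n$. They also found two classes with the same coordinate projections and completely different rates. Thus, in general, the true rate is given neither by the fixed point nor by any function of the coordinate projections.

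These examples rely on classes that shatter every sample. Our first result says that shattering is the only possible cause of a polynomial gap. Let $\alpha$ be the exponent of $R_n$, and let $\rho$ be the exponent of the level above which $\bar\xi_n(r)$ is negligible compared with $r$. Let $\gamma$ be the same exponent for the size of the cubes shattered on the sample (Def. 2.1). Under the assumptions of [5], and with no condition on the complexity of $F$, Theorem 4.3 gives

$$\rho=\min\{\alpha,\gamma\}. \tag{1.1}$$

The examples of [5] have $\gamma=0$. A class with combinatorial dimension $O(\varepsilon^{-p})$ has $\gamma\ge\min\{1,1/p\}$.

The second result is sharp up to constants. For $1/2<a<\gamma$, Theorem 4.2 shows that

$$\mu\hat f_n=O_P(n^{-a})\iff r_n^*=O(n^{-a})\iff \bar r_n=O(n^{-a}). \tag{1.2}$$

So in this range, any rate of the empirical minimizer, however it was obtained, is also given by localization. Moreover, $R_n\asymp n^{-a}$ if and only if $r_n^*\asymp n^{-a}$. The threshold $\gamma$ cannot be increased (Thm. 6.1).

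The third result identifies the constant. If $R_n$ is regularly varying and $1/2<\alpha<\gamma$, then

$$R_n/T_n\longrightarrow 2\alpha-1, \tag{1.3}$$

whatever the class, loss and distribution. In Section 5 this leads to an estimate of $R_n$ with arbitrarily small relative error. It uses only minimal training errors on subsamples, and needs no knowledge of the best predictor or of its risk.

To see why such statements might hold, suppose that $\sqrt n(\mu-\mu_n)$ were one process $G$ for all $n$, and put $\phi(\lambda)=\mathbb E\sup_f(G_f-\lambda\mu f)$. Then $\sqrt n\,T_n=\phi(\sqrt n)$ and $R_n=-\phi'(\sqrt n)$, while the fixed point is at most of order $\phi(c\sqrt n)/\sqrt n$. At a single $n$ the derivative can be much smaller than the function. But if $\phi$ tends to zero and its derivative is small at all later times, then $\phi$ is small. The main work, in Section 3, is to compare the actual empirical processes at different sample sizes, with leading constant $1+o(1)$ and an error that depends only on local shattering.

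Converse theorems are classical for consistency [23,25]. For rates, the results of [4,11,22] locate the risk near the maximizer of a penalized complexity, and connecting this maximizer to the fixed point requires information on the shape of the complexity function. The lower bounds of [18] use targets that vary with $n$, and those of [17] concern least squares. Hanneke and Xu [15] classify the universal rates of empirical minimization in binary classification, where all the rates in (1.2) fall into the single category $o(n^{-1/2})$.

The closest idea is the envelope identity of Pathak and Zhivotovskiy [19, Thm. 2.2]. They write the width of a convex set as an integral of squared metric projections over all scalings of one noise vector, which is a version of the idealized argument above. For Brownian motion with parabolic drift, the ratio $1/3$ given by (1.3) at $\alpha=2/3$ is an identity of Groeneboom and Janson (see [20]). The limiting ratio $1$ underlies the slope heuristics [2,8]. We are not aware of earlier results of the form (1.1)–(1.3) for general classes.

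## 2. Definitions and preliminary results

### 2.1. Assumptions on $F$

We work under the assumptions of [5], with the uniform bound normalized to one:

1. Functions in $F$ take values in $[-1,1]$.
2. $0\in F$, and $\mu f\ge0$ for all $f\in F$.
3. For some $B\ge1$ and $0<\beta\le2$, every $f\in F$ satisfies $\mu f^2\le B(\mu f)^\beta$.

The third assumption is used only in Lemma 4.1, and the value of $\beta$ does not enter any of our rates. As in [5], we assume that empirical minimizers exist and omit routine measurability conditions; none is needed if $F$ is countable.

Unless called absolute, constants $c,C$ may depend on $F$, $\mu$ and the exponents fixed in a statement. They do not depend on sample sizes or on the variables $r$ and $\lambda$. A supremum over the empty set is zero.

### 2.2. Three exponents

A set $V\subset\mathbb R^n$ *$\varepsilon$-shatters* $I\subset\{1,\dots,n\}$ if there are levels $s_i$ such that, for each $I'\subset I$, some $u\in V$ has $u_i\ge s_i+\varepsilon$ on $I'$ and $u_i\le s_i-\varepsilon$ on $I\setminus I'$. Let $\operatorname{vc}(V,\varepsilon)$ be the largest size of such an $I$.

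For $\tau=(X_1,\dots,X_n)$, the coordinate projection of a class $H$ is $P_\tau H=\{(f(X_i))_{i\le n}:f\in H\}$. Put $F(r)=\{f\in F:\mu f\le r\}$ and

$$v_n(r)=\frac1n\sup_{\varepsilon>0}\ \varepsilon\,\mathbb E\operatorname{vc}(P_\tau F(r),\varepsilon).$$

**Definition 2.1.** A sequence of functions $h_n(r)$ is *negligible above $n^{-a}$* if there are $C,\delta>0$ such that

$$h_n(r)\le Cn^{-\delta}(r+n^{-a})\qquad\text{for all } n\ge1,\ r>0. \tag{2.1}$$

The *structural exponent* $\rho$ is the supremum of the $a\in(0,1)$ for which this holds with $h_n=\bar\xi_n$. The *shattering exponent* $\gamma$ is defined likewise with $h_n=v_n$. The *true exponent* $\alpha$ is the supremum of the $a\in(0,1)$ with $R_n=O(n^{-a})$.

The definition of $\rho$ replaces the arbitrary slope $1/4$ by a slowly vanishing one. We always have $\bar r_n=O(n^{-a})$ for $a<\rho$. Under the customary assumption that $\bar\xi_n(r)/r^\theta$ is non-increasing for some $\theta<1$, $\rho$ is exactly the exponent of $\bar r_n$, truncated at one.

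If $\sup_rv_n(r)\le n^{-g+o(1)}$ with $g\le 1$, then $\gamma\ge g$. This gives the following examples.

**Regression.** Suppose that the loss is bounded and Lipschitz, and that the predictors are bounded and have combinatorial dimension $O(\varepsilon^{-p})$. Theorem A.2 gives $\operatorname{vc}(P_\tau F,\varepsilon)\le\min\{n,C\varepsilon^{-p}\log^2(2n/\varepsilon)\}$, so $\gamma\ge\min\{1,1/p\}$. For $0<p<2$ this exceeds the classical least squares exponent $2/(2+p)$. For bounded monotone or convex functions on an interval, $\gamma=1$.

**Classification.** Suppose that the classifiers are covered by $\exp(C\varepsilon^{-q})$ brackets of measure $\varepsilon$. Counting the sample points in each bracket shows that the expected logarithm of the number of patterns is at most $C(\varepsilon^{-q}+n\varepsilon)$. Hence $\gamma\ge1/(1+q)$. This exceeds Tsybakov's exponent $\kappa/(2\kappa+q-1)$ whenever $q<1<\kappa$ [21].

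### 2.3. Preliminary results

We first record a form of the structural bound of [4]. Since the hull is star-shaped, $\xi_n(r)/r$ and $\bar\xi_n(r)/r$ are non-increasing in $r$. Set

$$M_n^*=\frac1n\max_{m\le n}(1+mr_m^*),\qquad \bar M_n=\frac1n\max_{m\le n}(1+m\bar r_m).$$

**Lemma 2.2.** *There are absolute constants $c,C$ such that, for $m\le n$ and $r\ge r_m^*+1/m$,*

$$\Pr(\mu\hat f_n\ge r)\le e^{-cn/m}. \tag{2.2}$$

*Moreover, $\mathbb E(\mu\hat f_n)^2\le C(M_n^*)^2$ and $\mathbb E(\mu_n\hat f_n)^2\le C\bar M_n^2$.*

*Proof.* Averaging over subsamples of size $m$ gives $\xi_n(r)\le\xi_m(r)\le r/4$. For $g$ in the shell at level $r$, let $S=\sum_{i\le m}(g(X_i)-\mu g)$ and $s^2=\mathbb ES^2$. By Hölder's inequality,

$$s^6\le(\mathbb E|S|)^2\,\mathbb ES^4\le(mr/4)^2(3s^4+4s^2).$$

If $s\ge1$, this yields $s\le mr$. The same holds if $s<1$, because $mr\ge1$. Thus $\operatorname{var}g\le mr^2$.

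Apply Theorem A.1 with $x=cn/m$ and $c$ small. With probability at least $1-e^{-cn/m}$, all $g$ in the shell satisfy $|\mu g-\mu_ng|<r$. On this event every $f\in F$ with $\mu f\ge r$ has $\mu_nf>0$, so it is not a minimizer. This proves (2.2).

If $r\ge\bar r_m+1/m$, the same argument applies to the ball. On the resulting event $\hat f_n$ belongs to the ball, so also $0\le-\mu_n\hat f_n<r$.

For $1\le u\le n$, take $m=\lceil n/u\rceil$ in (2.2) to obtain $\Pr(\mu\hat f_n\ge uM_n^*)\le e^{-cu/2}$. For $u>n$ this probability is zero. Integration gives the first moment bound, and the second follows in the same way. □

The next lemma converts shattering on a random sample into a fixed finite approximation.

**Lemma 2.3.** *Let $n\ge2$, $r>0$ and $1/(2n)\le\varepsilon\le1$. There is a map $\pi:F(r)\to F(r)$ with finite range such that*

$$\varepsilon\Big(\log|\pi F(r)|+\mathbb E\sup_{f\in F(r)}\#\{i\le n:|f-\pi f|(X_i)>\varepsilon\}\Big)\le d_n(r),$$

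*where $d_n(r)=C(1+nv_{2n}(r))\log^2n$ and $C$ is absolute.*

*Proof.* Let $X'_1,\dots,X'_n$ be an independent sample. Let $N$ be the least number of $\ell_\infty$ balls of radius $\varepsilon/8$ that cover the projection of $F(r)$ on all $2n$ points. Using the primed sample only, choose $\pi$ with range of size at most $N$ and with $|f-\pi f|\le\varepsilon/4$ on that sample.

Let $W$ be the largest value of $\#\{i:|f-g|(X_i)>\varepsilon\}$ over pairs $f,g\in F(r)$ with $|f-g|\le\varepsilon/4$ on the primed sample. Condition on the $2n$ points and swap each $X_i$ with $X_i'$ independently with probability $1/2$. If $W\ge t$, then two centers of the cover differ by more than $\varepsilon/2$ on at least $t$ coordinates, and on no primed coordinate. For fixed centers this has probability at most $2^{-t}$. The conditional probability of $W\ge t$ is therefore at most $N^22^{-t}$, and

$$\mathbb E(\log|\pi F(r)|+W)\le C(1+\mathbb E\log N).$$

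By Theorem A.2 the right-hand side is at most $d_n(r)/\varepsilon$. Fix a primed sample for which the conditional expectation obeys the same bound. □

## 3. Comparing different sample sizes

Write $\nu_n(f)=\sqrt n(\mu f-\mu_nf)$, and for $\lambda\ge0$ define

$$\psi_n^\pm(\lambda)=\mathbb E\sup_{f\in F}\big(\pm\nu_n(f)-\lambda\mu f\big),\qquad\psi_n=\psi_n^+.$$

These functions are nonnegative and non-increasing. Evaluating at $\hat f_n$ gives

$$\psi_n(\sqrt n)=\sqrt n\,T_n,\qquad \psi_n(\lambda)\ge\sqrt n\,T_n-(\lambda-\sqrt n)R_n. \tag{3.1}$$

The following comparison is the basis of all our results.

**Theorem 3.1.** *Let $0<a<\gamma$. For every sufficiently small $\delta>0$ there is a constant $C$ with the following property. If $n/2\le k,m\le n$, $\lambda\ge0$ and $\kappa_n=\exp(2n^{-\delta})$, then*

$$\psi_k^\pm\big(\kappa_n\lambda+Cn^{1/2-\delta}\big)\le\kappa_n\psi_m(\lambda)+Cn^{1/2-a-\delta}. \tag{3.2}$$

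We first prove a comparison on a finite tree. Interpolation through a smooth maximum, and the stability of its derivatives, are known from [10,12]; see [13] for recent sharp Gaussian approximations of finite maxima. For nonparametric classes, smoothing over a single net is too expensive. We therefore use one temperature for each scale, as is done for chained exponential weights in [14].

Consider a finite rooted tree whose leaves $t\in\mathcal T$ all have depth $J$, and let $t|j$ be the ancestor of $t$ at depth $j$. Suppose that each node $s$ of depth $j\ge1$ carries a function $h_s$ with $\|h_s\|_\infty\le3\cdot2^{-j}$ and a weight $p_s>0$. Suppose also that the weights of the children of any node sum to at most one. Put $g_t=\sum_{j=1}^Jh_{t|j}$.

**Lemma 3.2.** *For $n/2\le k,m\le n$, $0<\eta\le1$ and $x\in\mathbb R^{\mathcal T}$,*

$$\mathbb E\max_t\big(\pm\nu_k(g_t)+x_t-\ell_t\big)\le\mathbb E\max_t\big(e^{2\eta}\nu_m(g_t)+x_t\big),$$

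*where, for an absolute constant $C$,*

$$\ell_t=\frac{CJ}{\eta\sqrt n}\sum_{j=1}^J2^{-j}\log\frac1{p_{t|j}}.$$

*Proof.* Set $b=6e^2\sqrt{2/n}$, $\theta_0=0$, and $\theta_j=\eta2^j/(4Jb)$ for $j\ge1$. For $z\in\mathbb R^{\mathcal T}$, put $U_t(z)=z_t$ at the leaves. At a node $s$ of depth $j-1$, put

$$U_s(z)=\frac1{\theta_j}\log\sum_{s'\text{ child of }s}p_{s'}\exp(\theta_jU_{s'}(z)).$$

The value $U$ at the root satisfies

$$\max_t(z_t-\ell_t)\le U(z)\le\max_tz_t. \tag{3.3}$$

We first show that the Hessian of $U$ is stable. The transition probabilities $p_{s'}\exp(\theta_j(U_{s'}-U_s))$ define a probability measure $Q_z$ on the leaves. For $y\in\mathbb R^{\mathcal T}$, let $y^{(j)}$ be the conditional expectation of $y_t$ given $t|j$ under $Q_z$. Differentiating the recursion twice, and then using the orthogonality of martingale increments, gives

$$\begin{aligned}D^2U(z)[y,y]&=\sum_{j=1}^J\theta_j\,\mathbb E_{Q_z}\big(y^{(j)}-y^{(j-1)}\big)^2\\&=\sum_{j=1}^J(\theta_j-\theta_{j-1})\min_w\mathbb E_{Q_z}\big(y_t-w(t|j-1)\big)^2,\end{aligned} \tag{3.4}$$

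where $w$ ranges over functions on the nodes of depth $j-1$.

Call $\zeta\in\mathbb R^{\mathcal T}$ *small* if $\zeta_t=\sum_jc_{t|j}$ with $|c_s|\le b2^{-j}$ at depth $j$. On the leaves below a node $s$ of depth $j-1$, a small vector is within $2b2^{-j}$ of a constant. Each $U_s$ is monotone and commutes with the addition of constants. So, for a child $s'$ of $s$, adding $\zeta$ changes $U_{s'}-U_s$ by at most $4b2^{-j}$. Each transition probability changes by a factor between $e^{-\eta/J}$ and $e^{\eta/J}$, and hence $e^{-\eta}Q_z\le Q_{z+\zeta}\le e^\eta Q_z$. The coefficients in the second line of (3.4) are positive. Therefore, as quadratic forms,

$$e^{-\eta}D^2U(z)\le D^2U(z+\zeta)\le e^\eta D^2U(z). \tag{3.5}$$

Now let $Y,Y_i,Y_i'$ be independent copies of $(\mu g_t-g_t(X_1))_t$. For $0\le u\le1$ set

$$Z_u=x\pm\sqrt{\frac{1-u}k}\sum_{i\le k}Y_i+e^{2\eta}\sqrt{\frac um}\sum_{i\le m}Y'_i,\qquad H_u=\mathbb E\,D^2U(Z_u)[Y,Y].$$

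Each random summand $\zeta$ of $Z_u$ is small, and equals a scalar $\omega$ times a copy of $Y$. It is centered and independent of $Z_u-\zeta$, so

$$\mathbb E\,DU(Z_u)[\zeta]=\int_0^1\mathbb E\,D^2U(Z_u-\zeta+s\zeta)[\zeta,\zeta]\,ds.$$

Use (3.5) to move the Hessian to $Z_u-\zeta$. By independence, the two arguments $\zeta$ can then be replaced by $\omega Y$. Use (3.5) again to move the Hessian to $Z_u$. This gives

$$e^{-2\eta}\omega^2H_u\le\mathbb E\,DU(Z_u)[\zeta]\le e^{2\eta}\omega^2H_u.$$

The values of $\omega^2$ add up to $1-u$ in the first sum and to $ue^{4\eta}$ in the second. Hence, for $0<u<1$,

$$\frac d{du}\mathbb EU(Z_u)\ge\frac{e^{-2\eta}ue^{4\eta}}{2u}H_u-\frac{e^{2\eta}(1-u)}{2(1-u)}H_u=0.$$

Thus $\mathbb EU(Z_0)\le\mathbb EU(Z_1)$, and (3.3) completes the proof. □

*Proof of Theorem 3.1.* We may assume that $n\ge2$. Take $\delta$ so small that $a+3\delta\le1$ and that $v_n$ satisfies (2.1) with $3\delta$ in place of $\delta$. Then

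$$d_n(r)\le Cn^{1-3\delta}(r+n^{-a})\log^2n. \tag{3.6}$$

Let $J=\lceil\log_2n\rceil$ and $u_l=2^ln^{-a}$ for $0\le l\le J$. Let $l(f)$ be the least $l$ with $\mu f\le u_l$, so that $u_{l(f)}\le2\mu f+n^{-a}$. For $1\le j\le J$, let $\pi_{l,j}$ be the map of Lemma 2.3 for $F(u_l)$ at scale $2^{-j}$, and let $N_{l,j}$ be the size of its range.

We approximate each $f$ by a chain with uniformly small increments. With $l=l(f)$, set $g_0=0$, and let $g_j-g_{j-1}$ be the function $\pi_{l,j}f-g_{j-1}$ truncated to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Write $g_f=g_J$.

At any given point, $g_j=\pi_{l,j}f$ as long as $|f-\pi_{l,i}f|\le2^{-i}$ for all $i\le j$. If this condition first fails at $j$, then $|f-g_f|\le2^{-j+1}+3\sum_{i\ge j}2^{-i}=8\cdot2^{-j}$ at that point. Thus $|f-g_f|\le4$, and

$$|f-g_f|\le2^{-J}+8\sum_{j=1}^J2^{-j}\mathbf 1\{|f-\pi_{l,j}f|>2^{-j}\}.$$

Consequently, $W_l=\sup_{l(f)=l}\sum_{i\le n}|f-g_f|(X_i)$ satisfies $\mathbb EW_l\le1+8Jd_n(u_l)$.

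When $l(f)=l$, we have $n\mu|f-g_f|\le\mathbb EW_l$ and $n\mu|f-g_f|^2\le4\mathbb EW_l$. By Theorem A.1 and a union bound, with probability at least $1-n^{-2}$, $W_l\le C(\mathbb EW_l+\log n)$ for every $l$. On this event, (3.6) gives

$$|\nu_k(f-g_f)|,\ |\nu_m(f-g_f)|\le\Delta_{l(f)}\quad\text{for all } f\in F,\qquad\text{where }\Delta_l=C_1n^{1/2-\delta}u_l. \tag{3.7}$$

Off this event, both quantities are at most $8\sqrt n$.

Form the tree whose nodes of depth $j$ are the sequences $(l,\pi_{l,1}f,\dots,\pi_{l,j}f)$ with $f\in F$ and $l=l(f)$. Such a node determines $g_j-g_{j-1}$, which we take as its function $h_s$. Give it weight $1/((J+1)N_{l,1})$ if $j=1$, and $1/N_{l,j}$ otherwise. With $\eta=n^{-\delta}$, a leaf with first entry $l$ has

$$\ell_t\le Cn^{1/2-2\delta}u_l\log^4n\le\Delta_l,$$

provided that $C_1$ is large enough.

Apply Lemma 3.2 with $x_t=-\kappa_n(\lambda\inf\mu f+\Delta_l)$, where the infimum is over the functions that lead to the leaf $t$. We obtain

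$$\mathbb E\sup_f\big(\pm\nu_k(g_f)-\kappa_n\lambda\mu f-(\kappa_n+1)\Delta_{l(f)}\big)\le\kappa_n\mathbb E\sup_f\big(\nu_m(g_f)-\lambda\mu f-\Delta_{l(f)}\big).$$

By (3.7), this implies

$$\mathbb E\sup_f\big(\pm\nu_k(f)-\kappa_n\lambda\mu f-(\kappa_n+2)\Delta_{l(f)}\big)\le\kappa_n\psi_m(\lambda)+Cn^{-3/2}.$$

Since $\Delta_{l(f)}\le2C_1n^{1/2-\delta}(\mu f+n^{-a})$, inequality (3.2) follows. □

From now on, $\delta$ is as in this proof and is also chosen so that $a+\delta\ne1/2$.

**Corollary 3.3.** *Let $0<a<\gamma$. For $1\le m\le n$, $\lambda\ge0$ and $r>0$,*

$$\psi_n^\pm(C\lambda+Cn^{1/2-\delta})\le C\big(\psi_m(\lambda)+m^{1/2-a-\delta}+n^{1/2-a-\delta}\big), \tag{3.8}$$

$$\bar\xi_n(r)\le C\sqrt{m/n}\,\big(r+T_m+m^{-a-\delta}\big)+Cn^{-\delta}(r+n^{-a}). \tag{3.9}$$

*There is $c_0\in(0,1)$ such that, for all $n$,*

$$\bar r_n\le C\big(T_{\lceil c_0n\rceil}+n^{-a-\delta}\big). \tag{3.10}$$

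*Finally, if $K$ is a fixed power of two, then as $n\to\infty$,*

$$T_n\le2\sqrt K\,(R_n+T_{Kn})+o(n^{-a}). \tag{3.11}$$

*Proof.* Iterate (3.2) along the sizes $m,2m,4m,\dots,n$, choosing the sign in the last step. The product of the factors $\kappa$ is bounded, and both additive terms form geometric series. This proves (3.8).

If $g=cf$ with $f\in F$, $0\le c\le1$ and $\mu g\le r$, then

$$|\nu_n(g)|\le\lambda'r+\sup_{f\in F}\big(|\nu_n(f)|-\lambda'\mu f\big)\qquad\text{for all }\lambda'\ge0.$$

Hence $\sqrt n\,\bar\xi_n(r)\le\lambda'r+\psi_n^+(\lambda')+\psi_n^-(\lambda')$. Now (3.8) with $\lambda=\sqrt m$ gives (3.9).

For $m=\lceil c_0n\rceil$, with $c_0$ small and $n$ large, the coefficient of $r$ in (3.9) is at most $1/8$. This gives (3.10) for large $n$. The remaining $n$ are covered by enlarging $C$, since $\bar r_n\le8$.

For (3.11), iterate (3.2) downwards from $Kn$ to $n$, starting with $\lambda=\sqrt{Kn}$. For large $n$ this yields $\psi_n(2\sqrt{Kn})\le2\sqrt{Kn}\,T_{Kn}+o(n^{1/2-a})$. Combine this with (3.1). □

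## 4. When there is a gap between the expectation of the empirical minimizer and $r_n^*$

We need to know that $\sqrt n\,T_n$ tends to zero at some polynomial rate, however slow.

**Lemma 4.1.** *If $\gamma>1/2$, then $T_n=o(n^{-p})$ for some $p>1/2$.*

*Proof.* Fix $1/2<a<\gamma$. Let $n$ be large, and set $m=\lceil n^{\beta/16}\rceil$ and $r=n^{-1/4}$. By (3.8), for a small $c>0$,

$$\sqrt n\,T_n\le C\psi_m(c\sqrt n)+Cm^{1/2-a}.$$

Since $|\nu_m(f)|\le2\sqrt m<c\sqrt n\,r$, only functions in $F(r)$ contribute to $\psi_m(c\sqrt n)$. We have $r\le1/m$, and the Bernstein assumption gives $\mu|f|\le1/m$ on $F(r)$. Thus

$$\psi_m(c\sqrt n)\le m^{-1/2}\Big(1+\mathbb E\sup_{f\in F(r)}\sum_{i\le m}|f(X_i)|\Big).$$

Let $J=\lceil\log_2m\rceil$, and let $\pi_j$ be the map of Lemma 2.3 for $F(r)$, sample size $m$ and scale $2^{-j}$. Pointwise,

$$|f|\le2^{1-J}+4\sum_{j=1}^J2^{-j}\Big(\mathbf 1\{|f-\pi_jf|>2^{-j}\}+\mathbf 1\{|\pi_jf|>2^{-j}\}\Big).$$

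For each $g$ in the range of $\pi_j$, the number of $i\le m$ with $|g(X_i)|>2^{-j}$ is binomial with mean at most $2^j$. By the exponential moment bound, the expected maximum of these counts is at most $\log|\pi_jF(r)|+(e-1)2^j$. Lemma 2.3 and (3.6) now give

$$\mathbb E\sup_{f\in F(r)}\sum_{i\le m}|f(X_i)|\le CJ(1+d_m(r))\le Cm^{1-a}.$$

Therefore $\sqrt n\,T_n\le Cm^{1/2-a}$, which is bounded by a negative power of $n$. □

**Theorem 4.2.** *Let $1/2<a<\gamma$. The following are equivalent:*

1. *$n^a\mu\hat f_n$ is bounded in probability.*
2. *$T_n=O(n^{-a})$.*
3. *$\bar r_n=O(n^{-a})$.*
4. *$r_n^*=O(n^{-a})$.*
5. *$R_n=O(n^{-a})$.*

*If they fail, there is $c>0$ such that $\Pr(\mu\hat f_n\ge c\,\bar r_n)\ge c$ for infinitely many $n$.*

*Furthermore, if one of $T_n,\bar r_n,r_n^*,R_n$ is of exact order $n^{-a}$, then so are the other three.*

*Proof.* The implication $(2)\Rightarrow(3)$ is (3.10). The implications $(3)\Rightarrow(4)$ and $(5)\Rightarrow(1)$ are immediate, and $(4)\Rightarrow(5)$ follows from Lemma 2.2.

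Suppose that (2) fails. By Lemma 4.1, there is $p\in(1/2,a)$ with $k^pT_k\to0$, while $k^aT_k$ is unbounded. We select sample sizes by the classical device of Pólya peaks [7]. Take a record time $N$ of the sequence $k^aT_k$, and let $n$ maximize $k^pT_k$ over $k\ge N$. For $N\le k\le n$ we have $k^aT_k=k^{a-p}k^pT_k\le n^aT_n$. Letting $N$ grow, we obtain infinitely many $n$ along which $n^aT_n\to\infty$ and

$$T_k\le(n/k)^aT_n\quad(k\le n),\qquad T_k\le(n/k)^pT_n\quad(k\ge n). \tag{4.1}$$

For large such $n$, (3.10) and the first inequality in (4.1) give $\bar r_n\le\bar M_n\le CT_n$. By Lemma 2.2, $\mathbb E(\mu\hat f_n)^2\le CT_n^2$.

Choose a power of two $K$ with $2K^{1/2-p}\le1/2$. Then (3.11) and the second inequality in (4.1) give $T_n\le8\sqrt K\,R_n$. By the Paley–Zygmund inequality,

$$\Pr(\mu\hat f_n\ge cT_n)\ge c.$$

Since $n^aT_n\to\infty$, statement (1) fails. This proves the equivalence. As $\bar r_n\le CT_n$, it also proves the assertion that follows it.

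For the last assertion, all four sequences are $O(n^{-a})$, and we pass a lower bound $cn^{-a}$ around the cycle $R\to r^*\to\bar r\to T\to R$. By Lemma 2.2 and the Cauchy–Schwarz inequality,

$$R_{Km}\le r_m^*+1/m+C(Km)^{-a}e^{-cK/2}.$$

A large fixed $K$ gives the first step. The second step is trivial, and the third follows from (3.10). The fourth follows from (3.11) with a large fixed $K$, because $2\sqrt K\,T_{Kn}\le CK^{1/2-a}n^{-a}$. □

We can now compute the structural exponent of an arbitrary class.

**Theorem 4.3.** *For every class satisfying the assumptions of Section 2.1, and every choice of empirical minimizers,*

$$\rho=\min\{\alpha,\gamma\}.$$

*In particular, $\rho<\alpha$ if and only if $\gamma<\alpha$.*

*Proof.* If $a<\rho$, then $\bar r_n=O(n^{-a})$, and Lemma 2.2 gives $R_n=O(n^{-a})$. So $\rho\le\alpha$.

Let $\sigma_i$ be independent random signs. If $P_\tau F(r)$ $\varepsilon$-shatters $I$, then by Jensen's inequality,

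$$\mathbb E_\sigma\sup_{f\in F(r)}\sum_{i\le n}\sigma_if(X_i)\ge\mathbb E_\sigma\sup_{f\in F(r)}\sum_{i\in I}\sigma_if(X_i)\ge\varepsilon|I|.$$

Centering the functions and using (A.1) gives $v_n(r)\le2\bar\xi_n(r)+r/\sqrt n$. So $\rho\le\gamma$.

Conversely, let $0<a<\min\{\alpha,\gamma\}$ with $a\ne1/2$. If $a<1/2$, take $\delta<1/2-a$ and $m=1$ in (3.9). This shows that $\bar\xi_n$ is negligible above $n^{-a}$.

If $a>1/2$, then $T_n=O(n^{-a})$ by Theorem 4.2. For $0<b<a$, take $m=\lceil n^{b/a}\rceil$ in (3.9) to get

$$\bar\xi_n(r)\le C\big(n^{-(1-b/a)/2}+n^{-\delta}\big)(r+n^{-b}).$$

In both cases $\rho\ge a$. □

## 5. Estimating the expectation from data

Because the leading constant in Theorem 3.1 tends to one, it also gives an asymptotic formula that links $T_n$ to the whole sequence $R_k$.

**Theorem 5.1.** *Let $1/2<a<\gamma$ and $0<\varepsilon<1$. For all sufficiently large $n$,*

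$$\frac{1-\varepsilon}{2\sqrt n}\sum_{k\ge(1+\varepsilon)n}\frac{R_k}{\sqrt k}-n^{-a}\ \le\ T_n\ \le\ \frac{1+\varepsilon}{2\sqrt n}\sum_{k\ge(1-\varepsilon)n}\frac{R_k}{\sqrt k}+n^{-a}.$$

Together with (3.10), this gives a converse that needs no regularity of the sequence $R_k$:

$$\bar r_n\le\frac C{\sqrt n}\sum_{k\ge cn}\frac{R_k}{\sqrt k}+Cn^{-a}.$$

*Proof.* For real $x\ge1$, write $\varphi(x)=\sqrt{\lfloor x\rfloor}\,T_{\lfloor x\rfloor}$ and $R(x)=R_{\lfloor x\rfloor}$. By (3.1), and (3.2) with $\lambda=\sqrt m$, for $n/2\le k,m\le n$,

$$\varphi(k)\le\kappa_n\varphi(m)+\big(\sqrt m-\sqrt k+Cn^{1/2-\delta}\big)R_k+Cn^{1/2-a-\delta}. \tag{5.1}$$

Fix $1<q<\sqrt2$, and let $E(x)$ denote any term that is $O(x^{1/2-a-\delta})$. Applying (5.1) to $\lfloor x\rfloor$ and $\lfloor qx\rfloor$, in both orders, gives

$$\varphi(x)\le(1+O(x^{-\delta}))\big(\varphi(qx)+(\sqrt q-1)\sqrt x\,R(x)\big)+E(x), \tag{5.2}$$

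$$\varphi(x)\ge(1-O(x^{-\delta}))\big(\varphi(qx)+(1-q^{-1/2})\sqrt{qx}\,R(qx)\big)-E(x). \tag{5.3}$$

Iterate along $x,qx,q^2x,\dots$. The products of the prefactors are $1+o(1)$, the errors are summable, and $\varphi(q^jx)\to0$ by Lemma 4.1. Hence

$$\varphi(x)\le(1+o(1))(\sqrt q-1)\sum_{j\ge0}\sqrt{q^jx}\,R(q^jx)+E(x),$$

$$\varphi(x)\ge(1-o(1))(1-q^{-1/2})\sum_{j\ge1}\sqrt{q^jx}\,R(q^jx)-E(x).$$

When $k/m$ exceeds a fixed number larger than one, the coefficient of $R_k$ in (5.1) is eventually negative. Therefore $\varphi(n)\le(1+o(1))\varphi(x)+E(n)$ for $x\in[n/q^2,n/q]$, and $\varphi(n)\ge(1-o(1))\varphi(x)-E(n)$ for $x\in[qn,q^2n]$. Averaging over these intervals with the measure $dx/(x\log q)$ gives

$$\varphi(n)\le(1+o(1))\frac{\sqrt q-1}{\log q}\int_{n/q^2}^\infty\frac{R(y)}{\sqrt y}\,dy+E(n),$$

$$\varphi(n)\ge(1-o(1))\frac{1-q^{-1/2}}{\log q}\int_{q^2n}^\infty\frac{R(y)}{\sqrt y}\,dy-E(n).$$

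Both fractions in $q$ tend to $1/2$ as $q\downarrow1$. Choose $q$ close to one, compare the integrals with sums, and divide by $\sqrt n$. □

**Corollary 5.2.** *Suppose that $R_n$ or $T_n$ is regularly varying with index $-s$, where $1/2<s<\gamma$. Then $R_n/T_n\to2s-1$, and $s=\alpha$.*

*Proof.* Take $a\in(s,\gamma)$. If $R_n$ is regularly varying, Theorem A.3 gives $\sum_{k\ge n}R_k/\sqrt k\sim\sqrt n\,R_n/(s-1/2)$. Apply Theorem 5.1 and let $\varepsilon\to0$.

If $T_n$ is regularly varying, use (5.2) with $x=n$ and (5.3) with $x=n/q$:

$$\frac{1-q^{1/2-s}}{\sqrt q-1}\le\liminf\frac{R_n}{T_n}\le\limsup\frac{R_n}{T_n}\le\frac{q^{s-1/2}-1}{1-q^{-1/2}}.$$

Let $q\downarrow1$. In either case $R_n$ has index $-s$, so $s=\alpha$. □

To estimate $R_n$, it now suffices to estimate $T_n$ and its index. We do so by extrapolating from two subsample sizes, an idea familiar from subsampling with unknown rates [6].

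> **Algorithm** SPLIT$(F,X_1,\dots,X_n,K)$, for an integer $K\ge2$.
>
> 1. Keep the first $N=K^2\lfloor n/K^2\rfloor$ observations.
> 2. For $Q\in\{K,K^2\}$, divide them into $Q$ equal blocks, with empirical measures $\mu^{(1)},\dots,\mu^{(Q)}$, and set
> $$G_Q=\min_{f\in F}\mu_Nf-\frac1Q\sum_{b=1}^Q\min_{f\in F}\mu^{(b)}f .$$
> 3. If either $G_Q$ vanishes, output $\hat R_n=0$. Otherwise output
> $$\hat R_n=(2\hat\alpha-1)\frac{G_K^2}{G_{K^2}},\qquad\text{where }\hat\alpha=\frac{\log(G_{K^2}/G_K)}{\log K}.$$

The numbers $G_Q$ are nonnegative and depend only on the coordinate projection of $F$. They do not change when a fixed function is added to every member of $F$. For an excess loss class they can therefore be computed from the losses themselves.

**Theorem 5.3.** *Under the assumptions of Corollary 5.2, there is a constant $C$ such that, for all $K\ge2$ and $0<\varepsilon<1$,*

$$\limsup_{n\to\infty}\Pr\left(\left|\frac{\hat R_n}{R_n}-1\right|>\varepsilon\right)\le\frac C{\varepsilon\sqrt K}.$$

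*Proof.* The sequence $mT_m$ is regularly varying with index $1-\alpha>0$. By Theorem A.3, and (3.10) with $\alpha<a<\gamma$, we have $\bar M_m\le CT_m$ for large $m$. Lemma 2.2 gives $\mathbb E(\mu_m\hat f_m)^2\le CT_m^2$. Since the blocks are independent,

$$\mathbb E|G_Q-T_{N/Q}|\le CQ^{-1/2}T_{N/Q}+T_N.$$

Also $T_{N/Q}\sim Q^\alpha T_n$ and $\alpha>1/2$. Thus $G_Q=Q^\alpha T_n(1+\zeta_Q)$, where $\limsup_n\mathbb E|\zeta_Q|\le CQ^{-1/2}$. It follows that

$$\hat\alpha=\alpha+\frac1{\log K}\log\frac{1+\zeta_{K^2}}{1+\zeta_K},\qquad\frac{G_K^2}{G_{K^2}}=T_n\frac{(1+\zeta_K)^2}{1+\zeta_{K^2}}.$$

If $|\zeta_K|,|\zeta_{K^2}|\le c\varepsilon$, for a small $c$ depending only on $\alpha$, then $\hat R_n/((2\alpha-1)T_n)$ is within $\varepsilon/2$ of one. Markov's inequality and Corollary 5.2 finish the proof. □

## 6. The limitations of the converse

A rescaled version of the construction in [5, Sect. 3] shows that Theorem 4.2 can fail for every $a>\gamma$.

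**Theorem 6.1.** *For every $0<g<1$ there is a countable class, satisfying the assumptions of Section 2.1 with $\beta=B=1$, for which $\gamma=g$, the empirical minimizer is unique, and*

$$R_n=0,\qquad r_n^*\ge n^{-g}/2\quad\text{for all } n\ge3.$$

*Proof.* Let $\mu$ be Lebesgue measure on $(0,1]$. For each $k\ge2$, divide $(0,1]$ into $k^2$ equal intervals. For every union $A$ of $k$ of them, put

$$h_{k,A}=k^{-g}\big(\mathbf 1_{A^c}+k^{-1}\mathbf 1_A\big).$$

Let $F$ consist of these functions and $0$. Since $0<h_{k,A}\le1$, the assumptions hold and $0$ is the unique empirical minimizer. In particular, $\alpha=1$.

For $n\ge3$, choose $h=h_{n,A}$ with $A$ containing the sample. Then $\mu h\ge\frac23n^{-g}$ and $\mu_nh\le\mu h/2$. Hence $\xi_n(r)\ge r/2$ for $r\le n^{-g}/2$. This gives the bound on $r_n^*$, and by Theorem 4.3, $\gamma=\rho\le g$.

For $0<\varepsilon\le1$, the functions with $k>(2/\varepsilon)^{1/g}$ are uniformly within $\varepsilon/2$ of zero. Counting the others gives $\operatorname{vc}(P_\tau F,\varepsilon)\le\min\{n,C\varepsilon^{-1/g}\log(2/\varepsilon)\}$. Thus $v_n(r)\le Cn^{-g}\log(2n)$, and $\gamma\ge g$. □

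**Remark 6.2.** At the boundary $\alpha=\gamma$, which includes the parametric rate $1/n$, Theorem 4.3 identifies the exponent but does not exclude logarithmic gaps. Theorem 5.3 is a statement about a fixed class and distribution, not a confidence bound that is uniform over distributions. It is consistent with the impossibility theorem of [5, Sect. 5], whose two classes both have $\gamma=0$.

## A. Additional material

We use Talagrand's inequality in the following form (see [9] and [5, Thm. A.1]).

**Theorem A.1.** *Let $H$ be a class of centered functions bounded by $b$. Put $\sigma^2=n\sup_{h\in H}\mu h^2$ and $Z=\sup_{h\in H}|\sum_{i\le n}h(X_i)|$. There is an absolute constant $C$ such that, for every $x>0$,*

$$\Pr\big(Z\ge2\mathbb EZ+C(\sigma\sqrt x+bx)\big)\le e^{-x}.$$

With the same notation and independent random signs $\sigma_i$, the desymmetrization inequality [24, Lem. 2.3.6] states that

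$$\mathbb E\sup_{h\in H}\Big|\sum_{i\le n}\sigma_ih(X_i)\Big|\le2\mathbb EZ. \tag{A.1}$$

Let $N(V,\varepsilon)$ be the least number of $\ell_\infty$ balls of radius $\varepsilon$ that cover $V$. Clearly $\operatorname{vc}(V,\varepsilon)\le\log_2N(V,\varepsilon/2)$. The reverse estimate is due to Alon, Ben-David, Cesa-Bianchi and Haussler [1].

**Theorem A.2.** *There are absolute constants $c,C$ such that, for $V\subset[-1,1]^n$ and $0<\varepsilon\le1$,*

$$\log N(V,\varepsilon)\le C\big(1+\operatorname{vc}(V,c\varepsilon)\big)\log^2(2n/\varepsilon).$$

An eventually positive sequence $u_n$ is *regularly varying with index $\theta$* if $u_{\lfloor qn\rfloor}/u_n\to q^\theta$ for every $q>0$. The following facts are in [7, Sects. 1.5 and 1.9].

**Theorem A.3.** *Let $u_n$ be regularly varying with index $\theta$. If $\theta<-1$, then $\sum_{k\ge n}u_k\sim nu_n/(-\theta-1)$. If $\theta>0$, then $\max_{k\le n}u_k\sim u_n$.*
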